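\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{prb}{Problem}
\newtheorem{prp}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Poisoning Informativity for Strong Observability under Linear Tests:\\ Limits on Feasibility, Rank, and Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible linear transformations of measured data can destroy informativity for strong observability. We determine how much trusted linear information such an attack can be made to agree with. The operator holds the true values of $N$ linear functionals of the model and the data, called tests, which the attacker also knows. We assume informative data with full-row-rank states, no feedthrough, no measurement noise, and that the kernel of the output matrix meets the span of the input and process noise directions trivially. Let $b$ be the dimension of this kernel. Any family of fewer than $b(b+1)/2$ tests is evaded by an invertible attack, whereas some plant-dependent family of exactly this size stops every attack. Below this threshold, we determine to within one the rank that an attack needs in the worst case. We also find the exact threshold for rank one. For small attacks on the successor states with a prescribed real zero, we bound the worst-case minimum norm from both sides by geometric means of singular values of a data matrix.
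\end{abstract}

\section{Introduction}
In the informativity approach, a system property is certified when it holds for every model that explains the data \cite{Informativity}. Conditions of this kind are available for strong observability, even when noise of arbitrary size acts in a known subspace \cite{Eising}. The certificate can only be as reliable as the data behind it.

This has led to studies of data poisoning against identification \cite{Russo}, controller synthesis \cite{Digge}, and predictive control \cite{Shinohara}. Takaki, Cetinkaya, and Ishii \cite{Takaki} showed that informativity for strong observability can be destroyed by multiplying each data matrix by an invertible rank-one update of the identity. Their attack is stealthy in that it preserves the ranks of the data matrices and their values on one particular subspace. They also gave a lower bound on the size of the perturbation. Subsequently, Tsuboi et al.\ \cite{Tsuboi} characterized the affine state transformations that preserve, for all data, an anomaly score built on prior knowledge of the plant.

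An operator often has information that the attacker cannot rewrite. Examples are absent links of a network, known coupling gains, conservation laws, and separately stored sums of samples. Each of these fixes the value of a linear functional of the model or the data, which we call a \emph{test}. We ask how far the attacks of \cite{Takaki} can be improved in this respect. How many arbitrary tests can an invertible attack pass, and at what cost in rank and norm?

We give three results. They hold under Assumption~\ref{asm}, which requires informative data with full-row-rank states, no feedthrough or measurement noise, and a rank condition on the known matrices. Let $b$ be the dimension of the kernel of the output matrix, and let
\begin{equation}\label{dr}
d(r):=rb-\tfrac12r(r-1),\qquad 1\le r\le b.
\end{equation}
First, the least number of tests that stop all attacks is exactly $d(b)=b(b+1)/2$. Second, for attacks of rank at most $r$, with $2\le r\le b$, this number lies between $d(r-1)$ and $d(r)$. For $r=1$, it equals a Kronecker index $\nu\le b$ of the plant. Hence $2b-1$ suitable tests stop all attacks synthesized in \cite{Takaki}, whereas our attacks pass quadratically many arbitrary tests. Third, consider attacks on the successor states that create a prescribed real zero, and let $t_1\le t_2\le\cdots$ be the geometric means of pairs of singular values of a Hautus matrix of the data. Then $N$ tests can force the norm to be at least $t_{N+1}$. They cannot force it above $2t_{2N}$, provided that $2\le 2N\le d(b)$ and this value is small relative to the data.

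The closest mathematical result is the extension of Gerstenhaber's theorem in \cite{Quinlan,dSP}; see also \cite{Meshulam}. It says that a space of $b\times b$ matrices of codimension less than $d(b)$ contains a matrix with a nonzero eigenvalue in the ground field. Over $\R$, the classical proof intersects the space with the symmetric matrices, and we borrow this idea. That result explains the number $d(b)$, and a related count for zero patterns appears in \cite{Mousavi}. Neither result yields an invertible transformation or a trade-off with rank. Our main tool is a version with bounds on both the rank and the norm of the matrix (Lemma~\ref{lem:key}). The norm bound is what makes the attack invertible. For the converse, we adapt Roth's diagonal construction of rank-metric codes \cite{Roth,Etzion}. Structured distances to unobservability and singularity are studied for a given structure in \cite{Bianchin,Gnazzo}, while our norm bounds concern the worst structure defined by $N$ constraints.

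Section~II defines tests and attacks. Section~III treats feasibility and rank, and Section~IV treats the norm. Section~V revisits the network of \cite{Takaki}, and Section~VI lists open questions.

\section{Problem formulation}
\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, $X^\dagger$ for the pseudoinverse, and $P_{\W}$ for the orthogonal projection onto a subspace $\W$.

The plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k,
\end{equation}
with state $x_k\in\R^n$, input $u_k$, output $y_k$, and unknown noise $w_k$ of arbitrary size. The operator knows $B$, $C$, and $E$, but not $A$. The case $E=0$ is allowed. The dataset $\D=(X_-,X_+,U_-,Y_-)$ has as its columns the states, successor states, inputs, and outputs of $T$ transitions, taken from one or several trajectories. The models that explain it form the set
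\begin{equation*}
\begin{split}
\Sigma(\D):=\{A'\mid{}&\im(X_+-A'X_--BU_-)\subseteq\im E,\\
&Y_-=CX_-\}.
\end{split}
\end{equation*}
This is the setting of \cite{Eising,Takaki} without feedthrough and measurement noise.

A model $A'$ is strongly observable if, in the absence of noise, an identically zero output implies a zero initial state, whatever the input. We call $z\in\mathbb C$ a \emph{zero} of $A'$ if there are complex vectors $\xi\ne0$ and $u$ with
\begin{equation}\label{zero}
(A'-zI)\xi=Bu,\qquad C\xi=0.
\end{equation}
A model is strongly observable if and only if it has no zero \cite[Ch.~7]{Trentelman}.

\begin{dfn}
The data $\D$ are informative for strong observability if every model in $\Sigma(\D)$ is strongly observable.
\end{dfn}

\begin{asm}\label{asm}
The data $\D$ are generated by (\ref{plant}) and are informative for strong observability. Moreover, $\rank X_-=n$, $b:=\dim\ker C\ge1$, and
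\begin{equation}\label{transversal}
\ker C\cap\im\begin{bmatrix}B&E\end{bmatrix}=\{0\}.
\end{equation}
\end{asm}
\vspace{1mm}

This assumption is in force throughout. For $E=0$, condition (\ref{transversal}) reads $\rank CB=\rank B$. Remark~\ref{rem:needed} shows that it cannot simply be omitted.

\subsection{Problem formulation}
As in \cite{Takaki}, an \emph{attack} consists of four nonsingular matrices, which produce the data
\begin{equation*}
\tilde\D=(\Phi_-X_-,\ \Phi_+X_+,\ \Phi_UU_-,\ \Phi_YY_-).
\end{equation*}
We mark the transformed matrices with a tilde. The \emph{rank} of the attack is $\rank(\Phi_--I)+\rank(\Phi_+-I)$. An \emph{attack on $X_+$} is one in which the other three matrices are identities. The synthesis algorithm of \cite{Takaki} gives attacks of rank at most two, and its minimum-norm variant gives rank-one attacks on $X_+$.

\begin{dfn}
A test is a real linear functional $\tau(A',\D')$ of a model and a dataset. It is a model test if it depends on $A'$ only. An attack evades the tests $\tau_1,\dots,\tau_N$ if there is a model $\tilde A\in\Sigma(\tilde\D)$ that is not strongly observable and satisfies
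\begin{equation}\label{pass}
\tau_i(\tilde A,\tilde\D)=\tau_i(A,\D),\qquad i=1,\dots,N.
\end{equation}
Otherwise, the tests stop the attack.
\end{dfn}

After an evading attack, the data agree with all the trusted values, and strong observability cannot be certified even with the help of these values.

The attacker knows $B$, $C$, $E$, the data, the tests, and their values. Our constructions are written in terms of $A$, but any member of $\Sigma(\D)$ with the correct test values can take its place. The tests may depend on the plant and on the original data. Thus, a guarantee for the attacker covers all linear information that the operator might have.

\begin{prb}\label{prb}
For $r\ge1$, find the least number $N_r$ of tests that stop every attack of rank at most $r$. Furthermore, find how large a perturbation $N$ tests can force on an attack on $X_+$ that creates a prescribed real zero.
\end{prb}

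\section{Attack design}
We first reduce the problem to a rectangular pencil. We then construct attacks against arbitrary tests, and finally tests that limit all attacks.

\subsection{Reduction to a matrix pencil}
Let the columns of $K\in\R^{n\times b}$ be a basis of $\ker C$. Let $\Pi\in\R^{a\times n}$ have orthonormal rows and kernel $\im[B\ \,E]$. Put
\begin{equation*}
\hat A:=\Pi AK,\quad \hat I:=\Pi K,\quad M(z):=\hat A-z\hat I.
\end{equation*}
These matrices are determined by the data, since $\Pi A=\Pi X_+X_-^\dagger$.

\begin{lmm}\label{lem:pencil}
The following statements hold.
\begin{enumerate}
\item[(i)] The matrices $\hat I$ and $M(z)$, $z\in\mathbb C$, have full column rank.
\item[(ii)] If $z$ is a zero of $\tilde A$, then $M(z)+\Pi(\tilde A-A)K$ does not have full column rank.
\item[(iii)] After an attack of rank at most $r$, every $\tilde A\in\Sigma(\tilde\D)$ satisfies $\rank\Pi(\tilde A-A)\le r$.
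\end{enumerate}
\end{lmm}
\proof
(i) The claim for $\hat I$ is (\ref{transversal}). Suppose that $M(z)x=0$ with $x\ne0$, so that $(A-zI)Kx=Bu+Ew$ for some $u,w$. If $z$ is real, we take $x,u,w$ real. Otherwise, the real and imaginary parts of $x$ are independent, because a real vector in $\ker M(z)$ would lie in $\ker\hat I$. In both cases there is a real matrix $\Gamma$ with $\Gamma Kx=-w$. Then $A+E\Gamma$ belongs to $\Sigma(\D)$ and has the zero $z$, contrary to informativity.

(ii) Write $\xi=Kx$ in (\ref{zero}) and multiply by $\Pi$.

(iii) From $\Pi X_+=\Pi AX_-$ and $\Pi\tilde X_+=\Pi\tilde A\tilde X_-$, we get
\begin{equation*}
\Pi(\tilde A-A)\tilde X_-=\Pi(\Phi_+-I)X_+-\Pi A(\Phi_--I)X_-.
\end{equation*}
The claim follows because $\tilde X_-$ has full row rank.
\endproof

By (i), the Kronecker form of $M(z)$ consists only of blocks of sizes $(\nu_i+1)\times\nu_i$, with $\nu_i\ge0$ and $\sum_i\nu_i=b$ \cite[Ch.~XII]{Gantmacher}. We use it in the following form. Let $\mathcal P_k$ be the space of real polynomials in $s$ of degree less than $k$. There are linear identifications
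\begin{equation}\label{kron}
\R^b\cong\bigoplus_i\mathcal P_{\nu_i},\qquad \R^a\cong\bigoplus_i\mathcal P_{\nu_i+1}
\end{equation}
under which $\hat I$ is the inclusion and $\hat A$ is multiplication by $s$. We set $\nu:=\max_i\nu_i$, so that $1\le\nu\le b$.

The next lemma provides two left inverses of $\hat A$, one for the operator and one for the attacker.

\begin{lmm}\label{lem:left}
The following statements hold.
\begin{enumerate}
\item[(i)] For a suitable $K$, there is $Q$ such that $Q\hat A=I$, and $J:=Q\hat I$ is strictly upper triangular with $J^\nu=0$.
\item[(ii)] Let $\lambda\in\R\setminus\{0\}$ and $\eta>0$. For a suitable $K$, there is $L$ such that $L\hat A=I$ and $\|LM(\lambda)\|\le\eta$.
\end{enumerate}
\end{lmm}
\proof
We work in each block of (\ref{kron}). For $q\in\mathcal P_{\nu_i+1}$ with $q(0)=1$, the map $h\mapsto(h-h(0)q)/s$ is a left inverse of multiplication by $s$.

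(i) Take $q=1$. Then $J$ lowers the degree, and the monomial basis has the required properties.

(ii) Take $q=(1-s/\lambda)^{\nu_i}$. Suppose that $LM(\lambda)f=\rho f$ for a nonzero complex polynomial $f$. This means that
\begin{equation*}
\big((1-\rho)s-\lambda\big)f=-\lambda f(0)q.
\end{equation*}
The left-hand side is nonzero, so both sides have degree $\nu_i>\deg f$. Hence $\rho\ne1$, and $\lambda/(1-\rho)$ is a root of $q$. This gives $\rho=0$. Thus $LM(\lambda)$ is nilpotent and is similar to matrices of arbitrarily small norm. Replacing $(K,L)$ by $(KS,S^{-1}L)$ realizes any such similarity.
\endproof

\subsection{Attacks that evade arbitrary tests}
The following lemma is the core of the design. It is important that its constant does not depend on the subspace.

\begin{lmm}\label{lem:key}
Let $1\le j\le b$, and let $\mathcal V\subseteq\R^{b\times b}$ be a subspace of codimension less than $d(j)$. Then $\mathcal V$ contains a matrix $H$ that has the eigenvalue $1$ and satisfies
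\begin{equation*}
\rank H\le j+1,\qquad \|H\|\le\gamma:=25000\,b^2.
\end{equation*}
\end{lmm}
\vspace{1mm}
\proof
If $j=b$, then $\mathcal V$ contains a nonzero symmetric matrix, which we divide by an eigenvalue of largest modulus. Now let $j<b$, and put $\delta:=1/(25b)$ and $\varepsilon:=\delta^2/40=1/\gamma$.

\emph{Step 1: One matrix for each subspace.}
For a $j$-dimensional subspace $\W\subseteq\R^b$, let
\begin{equation*}
\mathcal S_\W:=\{G\mid \im G\subseteq\W,\ GP_\W\text{ is symmetric}\}.
\end{equation*}
This space has dimension $jb-j(j-1)/2=d(j)$. Hence there is $G_\W\in\mathcal V\cap\mathcal S_\W$ with $\|G_\W\|=1$. To be definite, project the standard basis matrices onto this intersection and normalize the first nonzero result. The projection equals $\lim_k(P_{\mathcal V}P_{\mathcal S_\W})^k$, so $G_\W$ is a Borel function of $\W$.

\emph{Step 2: Two adjacent subspaces.}
Let $o_1,\dots,o_b$ be the columns of a uniformly distributed orthogonal matrix. Put $\W_0:=\mathrm{span}\{o_1,\dots,o_{j-1}\}$, $v:=o_j$, $v':=o_{j+1}$, and
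\begin{align*}
\W&:=\W_0+\R v,&\alpha&:=v^\T G_\W v',\\
\W'&:=\W_0+\R v',&\alpha'&:=v'^\T G_{\W'}v.
\end{align*}
Let $\mathcal E$ be the event that $\|G_\W P_\W\|<\varepsilon$ and $|\alpha|<\delta$. Define $\mathcal E'$ in the same way from $\W'$ and $\alpha'$. We claim that $\Pr(\mathcal E)\le2/5$.

We use the standard estimate $\Pr(|e^\T u|\le t)\le t\sqrt k$ for a unit vector $e\in\R^k$ and a uniform unit vector $u\in\R^k$. It is immediate for $k\le2$, and for $k\ge3$ the density of $e^\T u$ is at most $\sqrt{k/(2\pi)}$.

Condition on a value of $\W$ with $\|G_\W P_\W\|<\varepsilon$. Then $v$ and $v'$ are independent uniform unit vectors in $\W$ and $\W^\perp$. The matrix $F:=G_\W(I-P_\W)$ has norm at least $1/2$, and its leading left singular vector $e$ lies in $\W$. Moreover,
\begin{equation*}
\alpha=(F^\T v)^\T v',\quad F^\T v\in\W^\perp,\quad \|F^\T v\|\ge|e^\T v|/2.
\end{equation*}
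Apply the estimate first to $v$ and then to $v'$, each time with failure probability $1/5$. With probability at least $3/5$,
\begin{equation*}
|\alpha|\ge\frac12\cdot\frac1{5\sqrt j}\cdot\frac1{5\sqrt{b-j}}\ge\delta.
\end{equation*}
This proves the claim. Exchanging $o_j$ and $o_{j+1}$ shows that $\Pr(\mathcal E')\le2/5$ as well. Hence, with probability at least $1/5$, neither event occurs. Fix such an outcome.

\emph{Step 3: A real eigenvalue.}
Suppose that $\|G_\W P_\W\|\ge\varepsilon$. The symmetric matrix $G_\W P_\W$ then has an eigenvalue $\theta$ with $|\theta|\ge\varepsilon$ and an eigenvector in $\W$. This is also an eigenvector of $G_\W$, so $H:=G_\W/\theta$ has the required properties. The same argument applies to $\W'$.

In the remaining case, both norms are less than $\varepsilon$, and therefore $|\alpha|,|\alpha'|\ge\delta$. Put
\begin{equation*}
H_0:=G_\W/\alpha+G_{\W'}/\alpha'\in\mathcal V.
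\end{equation*}
We have $\|H_0\|\le2/\delta$, and $\im H_0$ lies in the $(j+1)$-dimensional space $\W_0\oplus\mathrm{span}\{v,v'\}$. Let $H_{11},H_{12},H_{21},H_{22}$ be the blocks of the restriction of $H_0$ to this direct sum. Since $\W_0\subseteq\W\cap\W'$,
\begin{equation*}
\|H_{11}\|,\|H_{21}\|\le2\varepsilon/\delta=\delta/20,\qquad\|H_{12}\|\le2/\delta.
\end{equation*}
Since $v\perp\W'$ and $v'\perp\W$,
\begin{equation*}
\|H_{22}-\Omega\|\le\varepsilon/\delta=\delta/40,\qquad\Omega:=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation*}
For $\theta\in[1/2,3/2]$, we have $\|(\theta I-H_{11})^{-1}\|\le4$. Thus the Schur complement
\begin{equation*}
Z(\theta):=\theta I-H_{22}-H_{21}(\theta I-H_{11})^{-1}H_{12}
\end{equation*}
differs from $\theta I-\Omega$ by at most $\delta/40+2/5<1/2$ in norm. (For $j=1$, the last term is absent.) At both endpoints, the smallest singular value of $\theta I-\Omega$ is $1/2$, so $\det Z(\theta)$ has the sign of $\theta^2-1$ there. Consequently, $\det Z(\theta)=0$ for some $\theta\in(1/2,3/2)$. This $\theta$ is an eigenvalue of $H_0$, and $H:=H_0/\theta$ has norm at most $4/\delta\le\gamma$.
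\endproof

We now turn this matrix into an invertible transformation.

\begin{prp}\label{prp:attack}
Let $1\le j\le b$ and $\lambda\in\R\setminus\{0\}$. Any $N<d(j)$ tests are evaded by an attack on $X_+$ of rank at most $\min\{j+1,b\}$ for which $\lambda$ is an unobservable eigenvalue of $(\tilde A,C)$.
\end{prp}
\proof
Choose $K$ and $L$ by Lemma~\ref{lem:left}(ii) with $\eta=1/(2\gamma)$. For $H\in\R^{b\times b}$, define
\begin{equation}\label{Phi}
\Phi_+:=I-(A-\lambda I)KHL\Pi,\qquad\tilde A:=\Phi_+A.
\end{equation}
Since $\Phi_+B=B$ and $\Phi_+E=E$, we have $\tilde A\in\Sigma(\tilde\D)$. The differences $\tilde A-A$ and $\tilde\D-\D$ are linear in $H$. Hence (\ref{pass}) defines a subspace $\mathcal V$ of codimension at most $N$. Take $H\in\mathcal V$ from Lemma~\ref{lem:key}. As $L\Pi AK=I$,
\begin{equation*}
(\tilde A-\lambda I)K=(A-\lambda I)K(I-H).
\end{equation*}
If $Hx=x\ne0$, then $Kx$ is an eigenvector of $\tilde A$ for $\lambda$ that lies in $\ker C$. Finally, $\rank(\Phi_+-I)\le\rank H$, and
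\begin{equation*}
\det\Phi_+=\det\big(I-HLM(\lambda)\big)\ne0
\end{equation*}
because $\|HLM(\lambda)\|\le1/2$.
\endproof

Algorithm~\ref{alg} collects the steps for $j<b$. In exact arithmetic, its expected number of draws is at most five. Because $\Pi X_+=\Pi AX_-$, the attack (\ref{Phi}) leaves the data unchanged on $\ker X_-$. For informative data, this kernel contains the subspace preserved in \cite{Takaki}. Thus, the stealth requirement of that paper is met in addition to the $N$ tests.

\begin{algorithm}[tb]
\caption{Invertible attack under linear tests}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\D$; real $\lambda\ne0$; $N<d(j)$ tests, with $j<b$.
\ENSURE An evading attack of rank at most $j+1$.
\STATE Choose $K,L$ with $L\hat A=I$ and $\|LM(\lambda)\|\le1/(2\gamma)$.
\STATE Compute the space $\mathcal V$ of all $H$ for which (\ref{Phi}) satisfies (\ref{pass}).
\REPEAT
\STATE Draw $\W,\W'$ as in Lemma~\ref{lem:key} and compute $G_\W,G_{\W'}$.
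\UNTIL{neither $\mathcal E$ nor $\mathcal E'$ occurs}
\STATE Form $H$ as in Step 3 of that lemma and return (\ref{Phi}).
\end{algorithmic}
\end{algorithm}

Rank-one attacks need a different construction, which uses freedom in the location of the zero.

\begin{prp}\label{prp:one}
Let $\mu_1,\dots,\mu_\nu$ be distinct nonzero real numbers. Any $N<\nu$ tests are evaded by a rank-one attack on $X_+$ for which some $\mu_i$ is a zero of $\tilde A$.
\end{prp}
\proof
In a largest block of (\ref{kron}), let $h:=\prod_i(s-\mu_i)$ and $f_i:=h/(s-\mu_i)$. The $f_i$ are independent, and $M(\mu_i)f_i=h$. Since $h(0)\ne0$, the vectors $h,\hat Af_1,\dots,\hat Af_\nu$ are independent. Choose $g_i\in\R^a$ with $g_i^\T h=0$, $g_i^\T\hat Af_i=1$, and $g_i^\T\hat Af_l=0$ for $l\ne i$. There are vectors $\beta_i,\omega_i$ with
\begin{equation*}
(A-\mu_iI)Kf_i=\Pi^\T h+B\beta_i+E\omega_i.
\end{equation*}
For $c\in\R^\nu$, put
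\begin{align*}
\Phi_+&:=I-\textstyle\sum_ic_i\Pi^\T hg_i^\T\Pi,\\
\tilde A&:=\Phi_+A-\textstyle\sum_ic_iE\omega_ig_i^\T\Pi A.
\end{align*}
The matrix $\Phi_+-I$ has rank at most one and square zero, so $\Phi_+$ is nonsingular. It fixes $B$ and $E$, which gives $\tilde A\in\Sigma(\tilde\D)$. The conditions (\ref{pass}) are $N<\nu$ homogeneous linear equations in $c$. Take a nonzero solution and scale it so that $c_i=1$ for some $i$. Then $(\tilde A-\mu_iI)Kf_i=B\beta_i$.
\endproof

\subsection{Limits on all attacks}
Our first main result shows that Proposition~\ref{prp:one} is optimal and that Proposition~\ref{prp:attack} is optimal up to one unit of rank.

\begin{thm}\label{thm:rank}
Under Assumption~\ref{asm}, the following statements hold.
\begin{enumerate}
\item[(i)] $N_1=\nu$.
\item[(ii)] $d(r-1)\le N_r\le d(r)$ for $2\le r\le b$.
\item[(iii)] $N_r=b(b+1)/2$ for $r\ge b$.
\end{enumerate}
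The lower bounds use only attacks on $X_+$, and the upper bounds use only model tests.
\end{thm}
\proof
The lower bound in (i) is Proposition~\ref{prp:one}. Those in (ii) and (iii) follow from Proposition~\ref{prp:attack} with $j=r-1$ and $j=b$, respectively.

For the upper bounds, take $K,Q,J$ from Lemma~\ref{lem:left}(i). For $\tilde A\in\Sigma(\tilde\D)$, put $\Delta:=Q\Pi(\tilde A-A)K$. Any homogeneous linear equation in $\Delta$ can be imposed by one model test. By Lemma~\ref{lem:pencil}, an attack of rank at most $r$ gives $\rank\Delta\le r$, and every zero $z$ of $\tilde A$ makes $I-zJ+\Delta$ singular. It therefore suffices to enforce
\begin{equation}\label{unimodular}
\det(I-zJ+\Delta)=1\quad\text{for all }z\in\mathbb C.
\end{equation}

(i) Impose $\tr(J^k\Delta)=0$ for $k=0,\dots,\nu-1$. If $\rank\Delta\le1$, the determinant in (\ref{unimodular}) equals
\begin{equation*}
1+\tr\big((I-zJ)^{-1}\Delta\big)=1+\sum_{k=0}^{\nu-1}z^k\tr(J^k\Delta)=1.
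\end{equation*}

(ii) Following \cite{Roth}, for each $l=0,\dots,b-1$ impose
\begin{equation}\label{roth}
\sum_{i=1}^{b-l}i^k\Delta_{i+l,i}=0,\qquad0\le k<\min\{r,b-l\}.
\end{equation}
The number of these tests is $\sum_l\min\{r,b-l\}=d(r)$. Suppose that one of the diagonals $(\Delta_{i+l,i})_i$, $l\ge0$, is nonzero, and take the largest such $l$. Since square Vandermonde matrices with distinct nodes are nonsingular, (\ref{roth}) implies that $\mathcal I:=\{i\mid\Delta_{i+l,i}\ne0\}$ has more than $r$ elements. By the choice of $l$, the submatrix of $\Delta$ with rows $\mathcal I+l$ and columns $\mathcal I$ is upper triangular with nonzero diagonal. This contradicts $\rank\Delta\le r$. Hence $\Delta$ is strictly upper triangular, and (\ref{unimodular}) holds.

(iii) Impose $\Delta_{ik}=0$ for all $i\ge k$. These $d(b)$ tests give (\ref{unimodular}) regardless of the rank of $\Delta$.
\endproof

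To read the theorem from the attacker's side, let $N<d(b)$ and let $j$ be the least integer with $d(j)>N$. Rank $j+1$ suffices against any $N$ tests, and some family of at most $N$ tests forces rank at least $j$. The extra unit cannot be removed in general: if $\nu=1$, $b\ge2$, and $N=1$, then $j=1$ but rank two is needed.

\begin{rem}\label{rem:odd}
The upper bound in (ii) is exact for infinitely many pairs $(b,r)$. Let $q:=b-r\ge1$ and suppose that $b\equiv\pm q$ modulo $2^{\lceil\log_2(2q)\rceil}$. Then every space of real symmetric $b\times b$ matrices of dimension greater than $q(q+1)/2$ contains a nonzero matrix of rank at most $r$ \cite{FFL}. Since $d(b)-d(r)=q(q+1)/2$, any $N<d(r)$ tests leave such a matrix in $\mathcal V$. After scaling, it has norm one and the eigenvalue $1$, so it can be used in (\ref{Phi}). Hence $N_r=d(r)$. In particular, $N_2=2b-1$ whenever $b=2^k+1$ with $k\ge1$.
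\end{rem}

\begin{rem}\label{rem:needed}
Without (\ref{transversal}), invertibility alone can rule out all attacks. Let $E=0$ and $\ker C\subseteq\im B$, let $A$ be strongly observable, and let $[X_-^\T\ U_-^\T]^\T$ have full row rank. Any $\tilde A\in\Sigma(\tilde\D)$ then gives $\tilde A\Phi_-=\Phi_+A$, $B\Phi_U=\Phi_+B$, and $C\Phi_-=\Phi_YC$. If $\xi$ satisfied (\ref{zero}) for $\tilde A$, then $\tilde A\xi\in\im B$. The vector $\xi':=\Phi_-^{-1}\xi$ would satisfy $A\xi'\in\im B$ and $C\xi'=0$, so $0$ would be a zero of $A$. Thus no test is needed in this case.
\end{rem}

\section{Minimum norm attacks}
We turn to the second part of Problem~\ref{prb}. Fix $\lambda\in\R$ and define
\begin{equation*}
c_N(\lambda):=\sup_{\tau_1,\dots,\tau_N}\ \inf\ \|\tilde X_+-X_+\|_\F.
\end{equation*}
The infimum is over attacks on $X_+$, of any rank, that evade the tests with a model having the zero $\lambda$. The tests may depend on $\lambda$.

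We first adapt the basis $K$ to the data. Let
\begin{equation*}
\mathcal R:=\im X_-^\T\cap\im X_+^\T,\qquad V:=P_{\mathcal R}X_-^\dagger K.
\end{equation*}
The rows of $\Pi X_+=\Pi AX_-$ lie in $\mathcal R$, so $\Pi X_+V=\hat A$. Hence $V$ has full column rank, and we can choose $K$ so that $V^\T V=I$. This fixes $K$ up to an orthogonal factor, which we choose so that
\begin{equation*}
M:=M(\lambda)=\Pi(X_+-\lambda X_-)X_-^\dagger K=O\Lambda.
\end{equation*}
Here $O^\T O=I$ and $\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_b)$ with $0<\sigma_1\le\dots\le\sigma_b$. Order the $d(b)$ pairs $(i,l)$, $i\le l$, by the value of $\sqrt{\sigma_i\sigma_l}$, and denote these values by $t_1\le\dots\le t_{d(b)}$. Our second main result shows that this sequence governs the cost of evasion.

\begin{thm}\label{thm:norm}
Let Assumption~\ref{asm} hold, and let $0\le N<d(b)$. Then $c_N(\lambda)\ge t_{N+1}$. Moreover, for $N<k\le d(b)$,
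\begin{equation}\label{upper}
c_N(\lambda)\le\sqrt{\frac{2k}{k-N}}\;t_k,
\end{equation}
provided that the right-hand side is less than $1/\|X_+^\dagger\|$. In particular, if $2\le2N\le d(b)$ and $2t_{2N}<1/\|X_+^\dagger\|$, then
\begin{equation*}
t_{N+1}\le c_N(\lambda)\le2t_{2N}.
\end{equation*}
\end{thm}
\vspace{1mm}
\proof
\emph{Lower bound.} Consider an attack on $X_+$ and a model $\tilde A\in\Sigma(\tilde\D)$. The matrix
\begin{equation*}
\Pi(\tilde X_+-X_+)=\Pi(\Phi_+-I)X_+=\Pi(\tilde A-A)X_-
\end{equation*}
has its rows in $\mathcal R$. Therefore,
\begin{equation*}
\Delta:=O^\T\Pi(\tilde A-A)K=O^\T\Pi(\tilde X_+-X_+)V,
\end{equation*}
and $\|\Delta\|_\F\le\|\tilde X_+-X_+\|_\F$. Use $N$ model tests to impose $\Delta_{il}+\Delta_{li}=0$ for the first $N$ pairs. Then
\begin{equation*}
\Xi:=\tfrac12\Lambda^{-1/2}(\Delta+\Delta^\T)\Lambda^{-1/2}
\end{equation*}
satisfies $\|\Xi\|_\F\le\|\Delta\|_\F/t_{N+1}$. If $\lambda$ is a zero of $\tilde A$, Lemma~\ref{lem:pencil}(ii) gives a real $x\ne0$ with $(\Lambda+\Delta)x=0$. For $y:=\Lambda^{1/2}x$, we obtain $y^\T\Xi y=-\|y\|^2$. Hence $\|\Xi\|_\F\ge1$, and $\|\Delta\|_\F\ge t_{N+1}$.

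\emph{Upper bound.} Write $(A-\lambda I)K=\Pi^\T M+B\Gamma_1+E\Gamma_2$. Let $\mathcal S$ be the $k$-dimensional space of symmetric matrices supported on the first $k$ pairs and their transposes. For $S\in\mathcal S$, put $H:=\Lambda^{-1/2}S\Lambda^{1/2}$ and
\begin{align*}
\Phi_+&:=I-\Pi^\T MHV^\T X_+^\dagger,\\
\tilde A&:=A-(\Pi^\T M+E\Gamma_2)HV^\T X_-^\dagger.
\end{align*}
Since $\im V\subseteq\mathcal R$, we have $V^\T X_\pm^\dagger X_\pm=V^\T$ and $V^\T X_-^\dagger K=I$. It follows that $\tilde A\in\Sigma(\tilde\D)$ and
\begin{align}
(\tilde A-\lambda I)K&=(\Pi^\T M+E\Gamma_2)(I-H)+B\Gamma_1,\label{haszero}\\
\|\tilde X_+-X_+\|_\F&=\|MH\|_\F\nonumber\\
&=\|\Lambda^{1/2}S\Lambda^{1/2}\|_\F\le t_k\|S\|_\F.\label{cost}
\end{align}

The conditions (\ref{pass}) define a subspace $\mathcal V\subseteq\mathcal S$ of dimension at least $k-N$. The space $\mathcal S$ has an orthonormal basis consisting of matrices $e_ie_i^\T$ and $(e_ie_l^\T+e_le_i^\T)/\sqrt2$, where the $e_i$ are the standard unit vectors. The squared norms of the projections of these $k$ matrices onto $\mathcal V$ sum to $\dim\mathcal V$. Hence some basis matrix $G$ has a projection $S_0$ with $\rho^2:=\|S_0\|_\F^2\ge(k-N)/k$. Also,
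\begin{equation*}
\rho^2=\tr(GS_0)\le\sqrt2\,\|S_0\|.
\end{equation*}
Divide $S_0$ by an eigenvalue of largest modulus. The result $S\in\mathcal V$ has the eigenvalue $1$ and satisfies $\|S\|_\F\le\sqrt2/\rho$. By (\ref{haszero}), $\lambda$ is a zero of $\tilde A$. By (\ref{cost}), the perturbation obeys the bound in (\ref{upper}). Finally, $\|\Phi_+-I\|\le\|MH\|_\F\|X_+^\dagger\|<1$, so $\Phi_+$ is nonsingular.
\endproof

The proviso in the theorem compares the perturbation with the smallest nonzero singular value of $X_+$, and it is used only for invertibility.

To interpret the bounds, suppose that a single direction is nearly unobservable, so that $\sigma_1\ll\sigma_2$. Without tests, the cost is of order $\sigma_1$. One test can raise it to at least $\sqrt{\sigma_1\sigma_2}$. However, taking $k=b$ shows that no $b/2$ tests can raise it above $2\sqrt{\sigma_1\sigma_b}$, as long as this value is less than $1/\|X_+^\dagger\|$. With $b$ tests, the cost can be made at least $t_{b+1}\ge\sigma_2$. Protecting even one weak direction thus takes a number of tests proportional to $b$.

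\begin{rem}
For data from a single trajectory, comparing the overlapping columns of $X_-$ and $X_+$ amounts to $n(T-1)\ge d(b)$ tests. Our attacks need not pass this comparison, a limitation shared with \cite{Takaki}. For model tests, the threshold $d(b)$ also applies to an attacker who rewrites the entire trajectory. Below the threshold, that attacker can simulate the model $\tilde A$ of Proposition~\ref{prp:attack} with the original input. At the threshold, the tests in Theorem~\ref{thm:rank}(iii) admit only strongly observable models, however the data were produced.
\end{rem}

\section{Numerical example}
We take the line network of \cite{Takaki}, in which
\begin{equation*}
A=\begin{bmatrix}
0.8&0.1&0&0&0\\0&0.7&0.1&0&0\\0&0&0.6&0.02&0\\0&0&0&0.5&0.05\\0&0&0&0&0.4
\end{bmatrix},
\end{equation*}
$B=e_1+e_4$, $C=[e_1\ e_2]^\T$, and $E=0$. Let the data satisfy $\rank X_-=5$. The rows $e_2^\T$, $e_3^\T$, and $e_4^\T-e_1^\T$ annihilate $B$. Applied to $(A-zI)K$ with $K=[e_3\ e_4\ e_5]$, they give
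\begin{equation*}
M_0(z)=\begin{bmatrix}0.1&0&0\\0.6-z&0.02&0\\0&0.5-z&0.05\end{bmatrix}.
\end{equation*}
This matrix is nonsingular for all $z$, and $CB\ne0$. Hence Assumption~\ref{asm} holds with $b=3$ and $a=4$. There is only one Kronecker block, so $\nu=3$. Theorem~\ref{thm:rank} and Remark~\ref{rem:odd} give
\begin{equation*}
N_1=3,\qquad N_2=5,\qquad N_r=6\quad(r\ge3).
\end{equation*}

In terms of the entries $a_{il}$ of the model, consider the tests
\begin{gather*}
\tau_1=a_{25},\qquad\tau_2=a_{24}+2a_{35},\\
\tau_3=a_{23}+5a_{34}+10a_{35}+2(a_{45}-a_{15}).
\end{gather*}
If a rank-one attack changes their values by $\epsilon_1,\epsilon_2,\epsilon_3$, then it multiplies $\det M_0(z)$ by
\begin{equation*}
1+10^4(0.6-z)(0.5-z)\epsilon_1-500(0.6-z)\epsilon_2+10\epsilon_3.
\end{equation*}
These three tests therefore stop every rank-one attack, including the minimum-norm attack of \cite{Takaki}. In contrast, the rank-two attack
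\begin{equation*}
\Phi_+=\begin{bmatrix}
1&0&0&0&0\\0&1&0&0&0\\0.04&0&1&-0.04&0.005\\0&0&0&1&0.125\\0&0&0&0&1
\end{bmatrix}
\end{equation*}
has determinant one and fixes $B$. The model $\tilde A=\Phi_+A$ keeps the test values $(0,0,0.3)$, and it satisfies $\tilde Ae_4=0.5e_4$ with $Ce_4=0$.

No five tests can protect this network. The six tests $a_{23}$, $a_{24}$, $a_{25}$, $a_{34}$, $a_{35}$, and $a_{45}-a_{15}$ stop every attack, since they keep $M_0(z)$ triangular with the same diagonal.

\section{Conclusion}
Under Assumption~\ref{asm}, invertible poisoning attacks on informativity for strong observability can be made to pass any $b(b+1)/2-1$ linear tests, and this number cannot be increased. We determined the worst-case rank to within one and found the exact threshold for rank one. For small attacks on $X_+$ with a prescribed real zero, we also obtained two-sided norm bounds. We have not settled whether $N_r=d(r)$ for all $2\le r<b$. Other open questions are the thresholds without (\ref{transversal}) or with feedthrough, and the norm that a single family of tests can force for all complex zeros at once.

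\end{document}
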